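\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Near-Linear Time Sinkhorn on Bounded Genus Graphs by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Choromanski, Long, Parashar and Saha
that approximate generalized Sinkhorn with shortest-path costs runs in
near-linear time and memory on bounded genus graphs. Their proof embeds the
graph into a graph of low treewidth, performs range searching there, and
multiplies by structured matrices. Ours needs none of these steps. We cut the
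distance matrix into blocks and round, after which every block has a bounded
number of distinct rows and columns. For fixed genus and accuracy,
pre-processing takes $O(n\log^2 n)$ time, and an iteration or a transport plan
query takes $O(n\log n)$ time, for \textbf{every} kernel function. The same
decomposition gives the exact algorithm for treewidth $O(\log\log n)$. It also
gives a one-page construction of the Filtser--Le embedding, which the original
proof quotes.
\end{abstract}

\section{Introduction \& Related Work}

Let $\mathbf a,\mathbf b$ be probability distributions on the vertices of a
weighted $n$-vertex graph $G$ with shortest-path metric $d$ and diameter $D$.
The \textit{Optimal Transport Problem} asks for a nonnegative matrix
$\mathbf P$, the \textit{transport plan}, that has marginals
$\mathbf a,\mathbf b$ and minimizes $\sum_{u,v}P_{u,v}C(u,v)$. In the geodesic
setting the cost is $C=d$. The \textit{Sinkhorn algorithm} \cite{cuturi}
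solves the entropically regularized problem by starting from
$\boldsymbol\beta=\mathbf 1$ and repeating the entrywise divisions
\begin{equation}\label{eq:sinkhorn}
\boldsymbol\alpha\leftarrow\frac{\mathbf a}{\mathbf K\boldsymbol\beta},\qquad
\boldsymbol\beta\leftarrow\frac{\mathbf b}{\mathbf K^{\top}\boldsymbol\alpha},
\qquad\text{where }\mathbf K=[\varphi(C(u,v))]_{u,v}
\end{equation}
and $\varphi(z)=e^{-z/\epsilon}$. Its output is
$\mathbf P=\mathrm{diag}(\boldsymbol\alpha)\,\mathbf K\,
\mathrm{diag}(\boldsymbol\beta)$, and a \textit{query} asks for
$\mathbf P\mathbf z$ for a given vector $\mathbf z$. The \textit{generalized}
algorithm runs the same iteration with another function $\varphi$. In either
case, writing down $\mathbf K$ takes quadratic time.

Choromanski, Long, Parashar and Saha \cite{genussink} showed that on bounded
genus graphs (1) pre-processing, (2) an iteration and (3) a query need only
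near-linear time, with (4) near-linear memory, if costs may be overestimated by
$\eta D$. On graphs of treewidth $O(\log\log n)$ their algorithm is exact.
Their proof has three layers.
\begin{itemize}
\item They replace $G$ by a graph of treewidth
$s=O(\eta^{-1}(\log\log n)^2)$, using a theorem of Filtser and Le \cite{fl}
(Theorem 3.3 in \cite{genussink}). That theorem rests on a hierarchy of
shortest-path separators and a recursively built low-hop emulator for trees.
\item They recursively separate the new graph, adding edges as they go, and
solve dominance problems in $O(s)$ dimensions at each separator.
\item They multiply by the resulting matrices $[\varphi(a_i+b_j)]$, by a method
that depends on $\varphi$: rank-one factorization, FFT, low displacement rank
or random features.
\end{itemize}
The resulting time bound is $n\,\mathrm{poly}(s)(\log n)^{\mathrm{poly}(s)}$.
We know of no other proof. The planar embeddings of \cite{fks,cclmst} have
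treewidth independent of $n$, but they come with a worse dependence on $\eta$
and only a polynomial construction time.

We show that \textbf{all three layers can be removed}. Up to the permitted
error, the distances across a separator of $G$ itself are determined by the
distances to $O(1/\eta)$ vertices. Once these are rounded, the number of
different kinds of vertex no longer depends on $n$. To multiply by
$\mathbf K$, we add up the coordinates of each kind and apply a small table.
This uses no property of $\varphi$, and it lowers the overhead from
$(\log n)^{\mathrm{poly}(\log\log n)}$ to $O(\log n)$ per iteration.

We also prove the exactness statement and the embedding theorem, although the
bounded genus algorithm now needs neither. For exactness, one recursion
discards separator vertices one at a time, without modifying the graph or
treating ties separately. For the embedding, an explicit rule replaces the
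emulator theorem: \textit{copy each bag on level $j$ down $\lambda(j)$ levels,
where $\lambda(j)$ is the largest power of two dividing $j$.}

The closest earlier work is W{\l}odarczyk's algorithm for approximate
eccentricities \cite{wlod}. Our clustering and distance estimate
(Lemma~\ref{lem:oracle}) appear there as Lemma 14 and Theorem 17(1), and that
paper also compresses the vectors of distances to a bag. Rounding such vectors
goes back to Weimann and Yuster \cite{wy}. Lemma~\ref{lem:balance} is a form of
a classical result \cite{bh}, and Lemma~\ref{lem:genus} uses the tree--cotree
argument of \cite{eppstein,dmw}. Lemma~\ref{lem:split} is a variant of
Bentley's divide-and-conquer \cite{bentley}; range searching was applied to
distances in low treewidth graphs in \cite{ck,bhm}. The idea of shortcutting
the decomposition tree is Filtser and Le's, and the jumps
$j\mapsto j+\lambda(j)$ are those of a Fenwick tree \cite{fenwick}. Our
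contribution is the embedding-free proof of the Sinkhorn theorem, together with
the shorter derivations of the other two statements. We prove all the lemmas,
including the known ones.

Sec.~\ref{sec:prelim} collects the graph theory we need. In
Sec.~\ref{sec:blocks} we build the blocks and treat small treewidth.
Sec.~\ref{sec:genus} treats bounded genus, and Sec.~\ref{sec:embed} constructs
the embedding. Two optional extensions are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is simple, undirected and connected, with positive edge
lengths and $n\ge16$ vertices. Logarithms are binary. Arithmetic, rounding and
evaluating $\varphi$ take unit time. The genus bound $g$ is fixed, and implied
constants may depend on it.

As in \cite{ftfi,genussink}, $\varphi$ is \textbf{cordial} if every matrix
$[\varphi(a_i+b_j)]$ with $N$ rows and columns in total can be applied to a
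vector in time $N(\log N)^{O(1)}$. The function $e^{-z/\epsilon}$ is cordial,
since its matrices have rank one.

\subsection{Treewidth \& Balanced Tree Decompositions}

\begin{definition}[tree decomposition]
A \textit{tree decomposition} of a graph is a tree $T$ with a set of vertices
$X_t$, called a \textit{bag}, at each node $t$. The two ends of every edge must
share a bag, and the nodes whose bags contain any given vertex must form a
nonempty subtree. The \textit{width} is $\max_t|X_t|-1$, and the
\textit{treewidth} is the least possible width.
\end{definition}

Besides Dijkstra's algorithm and linear-time median selection, we use two
algorithms as black boxes. They serve only to prepare the input.
\begin{itemize}
\item[(F1)] A connected graph of genus at most $g$ has $O(n)$ edges. In $O(n)$
time one can draw it without crossings on an orientable surface of genus at
most $g$, so that every face is a disc \cite{mohar}.
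\item[(F2)] A graph of treewidth $w$ has at most $wn$ edges. In $2^{O(w)}n$
time one can find a tree decomposition of width at most $2w+1$
\cite{korhonen}. After merging nested adjacent bags, it has at most $n$ nodes.
\end{itemize}
In a rooted tree, a node counts as its own ancestor and descendant. The root is
on level $1$.

\begin{lemma}[balancing]\label{lem:balance}
A tree decomposition with $O(n)$ nodes and bags of size at most $k$ can be
converted in $O(kn\log n)$ time into a rooted binary one with $O(n)$ nodes,
$O(\log n)$ levels and bags of size at most $5k$.
\end{lemma}

\begin{proof}
Duplicate nodes so that the tree has maximum degree at most three. Split it
recursively into \textit{pieces} by deleting one edge at a time, down to single
nodes. A \textit{boundary edge} of a piece is a tree edge with exactly one end
in it. If a piece has at most three boundary edges, delete the edge from its
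centroid to the largest branch. This leaves at most $3/4$ of its nodes on each
side. If it has four, delete an edge separating two of them from the other two,
which exists by the degree bound. No piece gets more than four boundary edges,
and splits of the second kind never occur twice in a row. So the pieces form a
binary tree with $O(n)$ nodes and $O(\log n)$ levels.

A single node keeps its old bag. Any other piece gets the union of
$X_s\cap X_t$ over the at most five edges $st$ that are its boundary edges or
its deleted edge. Let $T_x$ be the old subtree of a vertex $x$, and let $S_x$
be the smallest piece containing $T_x$. Then $x$ is in the bag of a piece $S$
exactly when $S\subseteq S_x$ and $S$ meets $T_x$. These pieces form a subtree,
as required.
\end{proof}

\section{The Algorithm}

Here is the full statement. Parts (a) and (b) give the Sinkhorn results of
\cite{genussink}, as explained in Sec.~\ref{sec:sinkhorn}. Part (c) is their
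Theorem 3.3.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$ and $\varphi:[0,\infty)\to\mathbb R$. The following can be
done deterministically.
\begin{itemize}
\item[(a)] Let $G$ have genus at most $g$. In time
$O(\eta^{-2}n\log^2n+c_\eta n)$ and memory $O(\eta^{-1}n\log n+c_\eta n)$,
where $c_\eta=(2/\eta)^{O(1/\eta)}$, one can build a representation of a
symmetric cost $C$ with
\[
d\le C\le d+\eta D.
\]
The matrix $[\varphi(C(u,v))]$ can then be applied to any vector in time
$O(n\log n+c_\eta n)$.
\item[(b)] Let $G$ have treewidth $w$, and let $\varphi$ be cordial. The exact
matrix $[\varphi(d(u,v))]$ can be applied to any vector in time and memory
$n(\log n)^{O(w)}$, including pre-processing.
\item[(c)] Let $G$ have genus at most $g$. In time $O(\eta^{-2}n\log^3n)$ one
can build a weighted graph $H$ on $V$ with $d\le d_H\le d+\eta D$, together
with a tree decomposition of $H$ of width $O(\eta^{-1}(\log\log n)^2)$.
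\end{itemize}
\end{theorem}

\subsection{Block Integrators for Sinkhorn}\label{sec:blocks}

\subsubsection{An Overview}

All three parts use one structure: a tree decomposition of $G$ after small
clusters have been contracted.

\begin{definition}
A \textit{$(k,\delta)$-decomposition} of $G$ consists of:
\begin{itemize}
\item a partition of $V$ into \textit{clusters}, each containing a
\textit{center}, such that every vertex $v$ is joined to its center $c(v)$ by a
path of length at most $\delta$ inside its cluster;
\item a rooted binary tree decomposition $(T,\{X_t\})$ of the graph obtained by
contracting each cluster to its center, with $O(n)$ nodes, at most
$L=O(\log n)$ levels, and bags of size at most $k$.
\end{itemize}
\end{definition}

Let $\tau(v)$ be the highest node whose bag contains $c(v)$. Let $V_t$ be the
set of vertices $v$ for which $\tau(v)$ is a descendant of $t$. Every vertex
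lies in at most $L$ of the sets $V_t$. For a path $Q$ in $G$,
\begin{equation}\label{eq:subtree}
T_Q=\{t: c(v)\in X_t\text{ for some }v\in Q\}\quad\text{is a subtree of }T,
\end{equation}
because the centers of consecutive vertices of $Q$ share a bag.

We use \eqref{eq:subtree} first to estimate single distances, and then to cut
$V\times V$ into blocks in which all distances are routed through one bag.
Splitting these blocks further gives (b). Rounding them gives (a).

\subsubsection{Building the blocks}

In the next two lemmas, $G$ has $O(kn)$ edges and a $(k,\delta)$-decomposition
is given.

\begin{lemma}[distance estimate; cf.\ \cite{wlod}]\label{lem:oracle}
After pre-processing in $O(k^2n\log^2n)$ time and $O(kn\log n)$ memory, one can
evaluate in $O(k\log n)$ time a symmetric function $\hat d$ on $V\times V$
with $d\le\hat d\le d+2\delta$.
\end{lemma}

\begin{proof}
For each center $x$, run Dijkstra's algorithm from $x$ in $G[V_{\tau(x)}]$, and
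store the resulting distance $d_x(v)\in[0,\infty]$ at each $v\in V_{\tau(x)}$.
Each vertex and edge takes part in $O(kL)$ runs, which gives the pre-processing
bounds. Put
\[
\hat d(u,v)=\min\{d_x(u)+d_x(v): x\text{ is a center with }u,v\in V_{\tau(x)}\}.
\]
This is evaluated by merging two lists of length at most $kL$, and it is at
least $d(u,v)$.

Let $Q$ be a shortest $u$--$v$ path, and let $t$ be the highest node of $T_Q$.
Then $Q\subseteq V_t$, and $Q$ meets the cluster of some $x\in X_t$. Since $t$
is highest, $\tau(x)=t$, so this cluster also lies in $V_t$. A detour from $Q$
to $x$ and back gives $d_x(u)+d_x(v)\le d(u,v)+2\delta$.
\end{proof}

\begin{lemma}[blocks]\label{lem:blocks}
In $O(k^2n\log^2n)$ time and $O(kn\log n)$ memory one can partition $V\times V$
into $O(n)$ blocks $A\times B$ with $\sum(|A|+|B|)=O(n\log n)$, and compute for
each block a node $t$ and the \emph{profiles}
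$p_u=(\hat d(u,x))_{x\in X_t}$ of all $u\in A\cup B$, so that
\begin{equation}\label{eq:block}
d(u,v)\le\min_{x\in X_t}\big(p_u[x]+p_v[x]\big)\le d(u,v)+6\delta
\qquad\text{for all }(u,v)\in A\times B.
\end{equation}
The pairs $(u,v)$ and $(v,u)$ use the same node $t$.
\end{lemma}

\begin{proof}
Give node $t$ the block $\tau^{-1}(t)\times V_t$ and, for each child $s$, the
block $V_s\times(V_t\setminus V_s)$. These blocks partition the pairs $(u,v)$
for which $t$ is the lowest common ancestor of $\tau(u)$ and $\tau(v)$. Since
$\sum_t|V_t|\le nL$, the size bound holds, and the profiles take $O(knL)$
evaluations of $\hat d$.

For such a pair, let $Q$ be a shortest $u$--$v$ path. The subtree $T_Q$
contains $\tau(u)$ and $\tau(v)$, and hence $t$. So $Q$ passes within $\delta$
of some $x\in X_t$, and $d(u,x)+d(x,v)\le d(u,v)+2\delta$. Replacing $d$ by
$\hat d$ on the left adds at most $4\delta$. The lower bound is the triangle
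inequality.
\end{proof}

\subsubsection{Exact products for small treewidth}

For $\delta=0$ the minimum in \eqref{eq:block} equals $d(u,v)$, and it remains
to sort out which $x$ attains it. This step is needed only for part (b).

\begin{lemma}[splitting]\label{lem:split}
Let a block $A\times B$ with $|A|+|B|\le2^h$ have profiles indexed by a set $X$
of size $k\ge1$. The block can be partitioned into rectangles, on each of which
a single $x\in X$ minimizes $p_u[x]+p_v[x]$, so that each row and column lies
in at most $(h+1)^{k-1}$ rectangles. This takes time
$O(k(h+1)^{k-1}(|A|+|B|))$.
\end{lemma}

\begin{proof}
Treat rows and columns as distinct items. Stop if $k=1$ or the block is empty,
as it is when $h=0$. Otherwise pick distinct $x,y\in X$. Give row $u$ the key
$p_u[x]-p_u[y]$, and give column $v$ the key $p_v[y]-p_v[x]$. Then
\[
\mathrm{key}(u)-\mathrm{key}(v)=(p_u[x]+p_v[x])-(p_u[y]+p_v[y]).
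\]
Split the items by key into a lower half $A_1\cup B_1$ and an upper half
$A_2\cup B_2$, breaking ties arbitrarily. On $A_1\times B_2$ we may discard
$y$, and on $A_2\times B_1$ we may discard $x$. Recurse on these two blocks
with the smaller index sets, and on $A_1\times B_1$ and $A_2\times B_2$ with
all of $X$.

Each item enters one call with parameters $(h,k-1)$ and one with $(h-1,k)$. By
Pascal's rule, the calls containing it form a binary tree with at most
$\binom{h+k-1}{k-1}\le(h+1)^{k-1}$ leaves. Each call costs $O(k)$ per item.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
With single vertices as clusters, (F2) and Lemma~\ref{lem:balance} give an
$(O(w),0)$-decomposition. Apply Lemma~\ref{lem:blocks}, and then
Lemma~\ref{lem:split} to each block. This partitions $V\times V$ into
rectangles with $n(\log n)^{O(w)}$ rows and columns in total. On each rectangle
the kernel is $[\varphi(p_u[x]+p_v[x])]$ for a single $x$. Apply each of these
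matrices using cordiality, and add the results.
\end{proof}

\begin{remark}
For $w=O(\log\log n)$ the bound is $n(\log n)^{O(\log\log n)}$. The random
feature variant in \cite[Appendix A]{genussink} is covered too: replacing
$\varphi(a+b)$ by a sum of $m$ products $\psi_i(a)\psi_i'(b)$ gives every
rectangle rank at most $m$.
\end{remark}

\subsubsection{From matrix products to Sinkhorn}\label{sec:sinkhorn}

The kernels in (a) and (b) are symmetric. So an iteration of
\eqref{eq:sinkhorn} takes two products with $\mathbf K$ and a query takes one,
plus $O(n)$ further operations. Under (b), the iterates and the answers to
queries equal those of brute-force geodesic Sinkhorn. Under (a), they equal
those of brute-force Sinkhorn for the cost $C$. Every feasible plan has total
mass one, so replacing $d$ by $C$ changes the optimal value by at most
$\eta D$, whatever the regularizer.

\subsection{From Small Treewidth to Bounded Genus}\label{sec:genus}

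Let $G$ have genus at most $g$. Compute a shortest-path tree $F$ from any root
$r$, and put $R=\max_v d(r,v)$. Then $R\le D\le2R$.

\begin{lemma}\label{lem:genus}
For every $\delta>0$, a $(k,\delta)$-decomposition with $k=O(1+R/\delta)$ can
be found in $O(kn\log n)$ time. The bound $L$ on its number of levels depends
only on $n$ and $g$.
\end{lemma}

\begin{proof}
The clusters are the components of $F$ left after removing the edges whose ends
have different values of $\lfloor d(r,\cdot)/\delta\rfloor$. The center of a
cluster is its vertex nearest to $r$. The path in $F$ from $v$ to $c(v)$ is
then shorter than $\delta$, and every path in $F$ starting at $r$ contains at
most $1+R/\delta$ centers.

Draw $G$ by (F1), and triangulate its faces with auxiliary edges, allowing
loops and parallel edges. There are $O(n)$ triangles. The tree $F$ does not
disconnect the surface, so the dual graph has a spanning tree $T$ that crosses
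no edge of $F$. By Euler's formula, at most $2g$ edges are neither in $F$ nor
crossed by $T$. Call their ends \textit{special}. Let the bag of a triangle
consist of the centers on the paths in $F$ from $r$ to its corners and to the
special vertices. It has at most $(4g+3)(1+R/\delta)$ elements, which we list
by following pointers from each center to the next one towards $r$. For every
edge $uv$ of $G$, the bag of an incident triangle contains $c(u)$ and $c(v)$.

It remains to check that the triangles whose bags contain a center $x$ are
connected in $T$. Let $F_x$ be the subtree of $F$ formed by the descendants of
$x$. If $F_x$ contains a special vertex, then $x$ is in every bag. Otherwise
$x$ is in the bags of exactly the triangles with a corner in $F_x$. The
boundary of a thin disc around $F_x$ is a closed curve that visits exactly
these triangles. Every edge that it crosses is also crossed by $T$, except the
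edge from $x$ to its parent (if $x\ne r$), which it crosses once. Cutting the
curve there leaves a walk in $T$ through all these triangles.

So we have a tree decomposition of the contracted graph. Balance it by
Lemma~\ref{lem:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemmas~\ref{lem:genus} and~\ref{lem:blocks} with $\delta=\eta R/8$, so
that $k=O(1/\eta)$. In each block, round every entry of $p_u$ up to a multiple
of $\delta$, and call the result $\bar p_u$ the \textit{type} of $u$. On this
block, define
\[
C(u,v)=\min_x\big(\bar p_u[x]+\bar p_v[x]\big).
\]
Then $C$ is symmetric, and \eqref{eq:block} gives
$d\le C\le d+8\delta\le d+\eta D$.

Profile entries are at most $D+2\delta\le(16/\eta+2)\delta$. So a block has at
most $M=(20/\eta)^k$ types. Sort its rows and columns by type, and tabulate
$\Phi(\sigma,\sigma')=\varphi(\min_x(\sigma[x]+\sigma'[x]))$ for the row types
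$\sigma$ and column types $\sigma'$ that occur. Over all blocks this takes
$O(kn\log^2n+kM^2n)$ time, and the tables take $O(M^2n)$ memory. The
contribution of a block $A\times B$ to $(\mathbf K\mathbf z)_u$, for $u\in A$,
is
\[
\sum_{\sigma'}\Phi(\bar p_u,\sigma')\sum_{v\in B:\ \bar p_v=\sigma'}z_v .
\]
Compute the inner sum once per column type and the outer sum once per row type.
This takes $O(|A|+|B|+M^2)$ time per block, and $O(n\log n+M^2n)$ in total.
Take $c_\eta=kM^2$.
\end{proof}

\begin{remark}
Nothing is lost against \cite{genussink} when $\eta$ is small. If
$1/\eta\le\log n$, then $c_\eta=(\log n)^{O(1/\eta)}$. Otherwise the tables
have at most $n^2\le2^{1/\eta}n$ entries in total. So the algorithm takes time
$n(\log n)^{O(1/\eta)}$ for every $\eta$.
\end{remark}

\subsection{The Low Treewidth Embedding}\label{sec:embed}

Suppose we made every bag a clique. A shortest path could then be followed from
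bag to bag, at an extra cost of $O(\delta)$ for each of $O(L)$ bags. We copy
bags downwards so that $O(\log L)$ of them suffice.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $q=1+\lfloor\log L\rfloor=O(\log\log n)$. Apply Lemmas~\ref{lem:genus}
and~\ref{lem:oracle} with $\delta=\eta R/(8q+8)$, so that $k=O(q/\eta)$. Let
$\lambda(j)$ be the largest power of two dividing $j$. It takes $q$ values on
$\{1,\dots,L\}$. Say that a node on level $j$ \textit{covers} its descendants
on levels $j,\dots,j+\lambda(j)$. This relation has two properties.
\begin{itemize}
\item[(i)] \textit{Each node is covered by at most $q$ nodes.} Levels $j<j'$
with the same value of $\lambda$ satisfy $j'\ge j+2\lambda(j)$. So the
ancestors that cover a given node all have different values of $\lambda$.
\item[(ii)] \textit{From any node one can reach any descendant in at most $q$
steps, each from a node to one that it covers.} Move towards the descendant,
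jumping from level $j$ to level $j+\lambda(j)$ and stopping early on arrival.
Each full jump at least doubles $\lambda$.
\end{itemize}
Let $Y_t$ be the union of the bags $X_s$ over all $s$ covering $t$. By (i),
$|Y_t|\le kq$. \textbf{Define $H$ by joining each $v\in V$ to every
$x\in Y_{\tau(v)}\setminus\{v\}$ by an edge of length $\hat d(v,x)$.} There are
at most $kqn$ edges, and each length takes $O(kL)$ time. The total time is
therefore $O(k^2n\log^2n)=O(\eta^{-2}n\log^2n\,(\log\log n)^2)$, which is
within the claimed bound.

\textit{Treewidth.} The nodes covered by $s$ form a subtree with top $s$. So
for a center $x$, the nodes $t$ with $x\in Y_t$ still form a subtree with top
$\tau(x)$. For each non-center $v$, attach to $\tau(v)$ a new leaf with bag
$Y_{\tau(v)}\cup\{v\}$. Together with the bags $Y_t$, this gives a tree
decomposition of $H$ of width at most $kq=O(\eta^{-1}(\log\log n)^2)$.

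\textit{Distortion.} Since $\hat d\ge d$, we have $d_H\ge d$. For the upper
bound, note first that each $Y_t$ is a clique of $H$. Indeed, if $x,y\in Y_t$,
then $\tau(x)$ and $\tau(y)$ are ancestors of $t$. Say $\tau(x)$ lies between
$\tau(y)$ and $t$. Then $y\in Y_{\tau(x)}$.

Let $Q$ be a shortest $u$--$v$ path in $G$. Apply (ii) twice from the lowest
common ancestor of $\tau(u)$ and $\tau(v)$. This gives nodes
$\tau(u)=t_0,t_1,\dots,t_\ell=\tau(v)$, in order along a path of $T$, such that
$\ell\le2q$ and one of any two consecutive nodes covers the other. In
particular, $X_{t_i}\cup X_{t_{i+1}}$ is a clique of $H$.

Next choose vertices $u=u_0,u_1,\dots,u_\ell$ in order along $Q$, with
repetitions allowed, such that $c(u_i)\in X_{t_i}$. This is possible by
\eqref{eq:subtree}: the subtree belonging to the part of $Q$ from $u_i$ to $v$
contains $t_i$ and $t_\ell$, and hence $t_{i+1}$. In the sequence
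\[
u,\ c(u_0),\ c(u_1),\ \dots,\ c(u_\ell),\ v,
\]
consecutive vertices are equal or adjacent in $H$. There are at most $2q+2$
steps. Each exceeds the length of the corresponding part of $Q$ by at most
$4\delta$: moving its ends to their centers costs $2\delta$, and using $\hat d$
costs $2\delta$. Hence
$d_H(u,v)\le d(u,v)+(8q+8)\delta\le d(u,v)+\eta D$.
\end{proof}

\begin{remark}
The cost $C$ in (a) need not be a metric, and Sinkhorn does not require one. If
a metric is wanted, apply (b) to $H$. This recovers the result of
\cite{genussink} in its original form, with cost $d_H$.
\end{remark}

\section{Conclusion}

Near-linear time Sinkhorn on bounded genus graphs follows from one balanced
decomposition, Dijkstra's algorithm and rounding, and it holds for every kernel
function. The same decomposition yields the exact algorithm for small treewidth
and the low treewidth embedding. Our results are worst-case bounds with large
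constants, and we make no claim about practical speed.

\appendix

\section{Two Extensions}

Each extension imports one further theorem, in the way that \cite{wlod} does
for eccentricities. Neither is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Polynomial dependence on the accuracy.}
In (a) one may take $c_\eta=(2/\eta)^{O(1)}$. Graphs of genus at most $g$
exclude a fixed clique $K_h$ as a minor. For such graphs and any $\gamma>0$,
the vectors of distances to $k$ given vertices can be covered by
$O(k^{h-1}\gamma^{-h}+1)$ balls of $\ell_\infty$-radius $\gamma D$
\cite[Lemma 1]{wlod}. That lemma builds on work of Li and Parter and of Le and
Wulff-Nilsen.

Take $\delta=\eta R/18$. Instead of rounding, choose greedily at each node $t$
a maximal set of profiles at pairwise $\ell_\infty$-distance greater than
$3\delta$. The corresponding true distance vectors are more than $\delta$
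apart, so a ball of radius $\delta/2$ contains at most one of them. Hence there
are at most $M=(2/\eta)^{O(1)}$ chosen profiles. Let the type of $u$ be a
chosen profile within $3\delta$ of $p_u$, with $3\delta$ added to every entry.
Then $p_u\le\bar p_u\le p_u+6\delta$, so $d\le C\le d+18\delta\le d+\eta D$.
The greedy choice adds $O(kMn\log n)$ to the pre-processing time, and the rest
of the proof is unchanged.

\paragraph{Apex-minor-free graphs.}
An \textit{apex graph} is one that becomes planar when a vertex is deleted. A
connected graph that excludes a fixed apex graph as a minor has $O(n)$ edges,
and its treewidth is at most a constant times its unweighted diameter
\cite{dh}. For such a graph $G$, contracting the clusters of
Lemma~\ref{lem:genus} gives a minor of unweighted diameter at most $2R/\delta$.
So (F2) and Lemma~\ref{lem:balance} give a $(k,\delta)$-decomposition with
$k=O(1+R/\delta)$ in time $2^{O(k)}n+O(kn\log n)$. Therefore (a) holds for
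these graphs as stated, and (c) holds with construction time
$n(\log n)^{O(1/\eta)}$.

\end{document}
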